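\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\gbar}{\bar{\bs\gamma}}
\newcommand{\gtil}{\tilde{\bs\gamma}}
\newcommand{\eps}{\varepsilon}

\title{\bf A Short Proof of Sure Screening for High-Dimensional
Structural Break Predictive Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sure Independence Canonical Screening (SICS) selects the active predictors of a
predictive regression before its change points or cointegration relations are
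known. We give a short proof of its sure screening property, Theorem~3.1 of Qin,
Zhang, Zhang and Zu (2026). The unit-root factors are projected out, and one
variance inequality controls what remains. No Gaussian approximation, Brownian
limit or case analysis of the cointegration rank is needed, and the separate
restrictions on the numbers of factors and breaks disappear. The printed
statement needs one correction. Its mixing exponent is too weak for a sample
covariance bound used in the original proof, and we give a counterexample to the
statement itself. Our proof applies whenever that bound holds. In particular, it
covers the full range of dimensions once the exponent is corrected, and a sharp
polynomial range under the printed exponent.
\end{abstract}

\section{INTRODUCTION}

Predictive regressions in economics often contain many candidate predictors,
some stationary and some cointegrated. Selecting among them is delicate, because
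a cointegrated predictor is of large order on its own but contributes only
through a stationary combination. This defeats the marginal screening of
\citet{FL}. Its consequences for penalized regression are studied by
\citet{LSG}, \citet{MS} and \citet{CLMS}.

\citet{QZZZ}, hereafter QZZZ, propose Sure Independence Canonical Screening
(SICS), which deletes one predictor at a time and keeps those whose deletion
harms the fit most. Their Theorem~3.1 states that SICS keeps all active
predictors with probability tending to one, even under structural breaks. That
theorem is the subject of this paper. We do not treat the later stages of their
procedure, which take the screened set as input.

The only earlier proof we know is that of QZZZ, which computes the limit of every
screening statistic. Following \citet{ZRY}, it couples the factors with a
Brownian motion of growing dimension. It then analyses six blocks of a rotated
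and rescaled Gram matrix, distinguishes three cointegration structures that a
deletion can leave, and inverts the random limiting matrix.

A ranking can be established without these limits. Write the regression with its
time-averaged coefficient, so that the breaks become part of the error. Two facts
then suffice. Each predictor stays at distance at least $c\sqrt T$ from the span
of the others, and the projection of the error on all the predictors has length
$o_p(\sqrt T)$. The triangle inequality separates the active predictors from all
the inactive ones at once.

The ingredients have precedents. SICS orders predictors as the knock-one-out
statistics of \citet{NBK} and \citet{BCFH} do, or equivalently as the
$t$-statistics of \citet{ZL} do, and our final comparison of signal and noise is
the usual one for these statistics. Projecting out common factors is standard for
panel data; see \citet{P}, \citet{KPY} and \citet{MW}. Removing a slowly varying
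component by local averaging is familiar from partially linear models
\citep{Sp}.

The paper makes three contributions.

First, it shows that these elementary devices replace all the unit-root
asymptotics in the proof. Davydov's covariance inequality is the only result we
quote.

Second, it weakens the hypotheses. The Gaussian approximation condition, the rate
condition on the number of factors and the conditions on the number of breaks are
all dropped.

Third, it corrects the statement. QZZZ use convergence of the sample covariance
matrix of the \emph{stationary} variables, which does not follow from their
mixing condition, and we show that the theorem as printed can fail for this
reason. We prove it whenever that convergence holds, give primitive conditions
that suffice, and find the sharp polynomial range of dimensions in which no
correction is needed.

Section~2 describes the model and the procedure, Section~3 states the results,
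and Section~4 concludes. The proofs are in the supplementary material at the end.

\medskip\noindent
{\bf Notational Conventions.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the
Frobenius norm, and $\|\xi\|_\nu=(\E|\xi|^\nu)^{1/\nu}$ for a random variable
$\xi$. The vector of ones is $\bs1$, the $j$th coordinate vector is
$\bs\iota_j$, and $[x]$ is the integer part of $x$. Projections are orthogonal,
and $\dist$ is Euclidean distance. The model may depend on the sample size $T$.
The positive constants $c$ and $C$ do not, but may change from line to line.

\section{MODEL AND ESTIMATION}

\subsection{Models}

Let $\bs x_t=(\bs z_t',\bs w_t')'$ have dimension $p=p_z+p_w$. The model of QZZZ
is
\begin{equation}\label{model}
y_{t+1}=\bs\gamma(t)'\bs x_t+u_{t+1},\qquad
\bs w_t=\bs Q\bs F_t+\bs e_t,\qquad
\bs F_t=\bs F_{t-1}+\bs v_t,\qquad t=1,\dots,T.
\end{equation}
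Here $\bs z_t,\bs e_t,\bs v_t$ are weakly stationary, and $\bs Q$ is a
$p_w\times r_F$ matrix with orthonormal columns, so $r_F\le p$. The nonrandom
coefficient $\bs\gamma(t)$ is piecewise constant with $m_0$ breaks. Put
\[
\bs s_t=\begin{pmatrix}\bs z_t\\ \bs e_t\end{pmatrix},\qquad
\bs B=\begin{pmatrix}\bs O\\ \bs Q\end{pmatrix},\qquad
\bs\Sigma=\Cov(\bs s_t),\qquad
\gbar=\frac1T\sum_{t=1}^T\bs\gamma(t).
\]
As in Section~3.1 of QZZZ, the regression puts no weight on the unit-root
directions, that is, $\bs B'\bs\gamma(t)=\bs0$. Let $\bs X,\bs S,\bs F$ be the
matrices with rows $\bs x_t',\bs s_t',\bs F_t'$, and let
$\bs y=(y_2,\dots,y_{T+1})'$. Then
\begin{equation}\label{stack}
\bs X=\bs S+\bs F\bs B',\qquad
\bs y=\bs X\gbar+\bs\eps,\qquad
\eps_t=u_{t+1}+(\bs\gamma(t)-\gbar)'\bs s_t .
\end{equation}

\subsection{SICS Predictor Selection}

The active set is $G^0=\{j:\gamma_j(t)\ne0\text{ for some }t\}$. Let
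$\bs x_{-j,t}$ be $\bs x_t$ without its $j$th coordinate. With
$\widehat{\bs\Omega}$ denoting centered sample covariances, SICS computes
\[
\widehat\CC_j=\widehat{\bs\Omega}_y^{-1}\widehat{\bs\Omega}_{y,x_{-j}}
\widehat{\bs\Omega}_{x_{-j}}^{-1}\widehat{\bs\Omega}_{x_{-j},y},
\qquad j=1,\dots,p.
\]
The selected set $\widehat G$ holds the indices of the $d_T$ smallest values,
where $d_T\le p$ and $d_T\to\infty$.

The statistic $\widehat\CC_j$ is the $R^2$ of the regression that omits predictor
$j$. Let $V_j\subset\mathbb R^T$ be spanned by $\bs1$ and the columns of $\bs X$
other than the $j$th, and let $\bs\Pi$ project on the span of $\bs1$ and all the
columns. By Pythagoras' theorem,
\begin{equation}\label{geom}
T\widehat{\bs\Omega}_y(1-\widehat\CC_j)=\dist(\bs y,V_j)^2
=\|\bs y-\bs\Pi\bs y\|^2+D_j^2,\qquad D_j:=\dist(\bs\Pi\bs y,V_j).
\end{equation}
Thus SICS keeps the predictors with the largest $D_j$.

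\section{ASYMPTOTIC THEORY}

\subsection{On the SICS Estimated Predictor Set $\widehat G$}

We list the parts of the assumptions of QZZZ that we use, with their numbering.

\medskip\noindent{\bf Assumption 1.}
\begin{itemize}
\item[(1)] $\|\E\bs v_t\bs v_t'\|\le C$ and $\|\Cov(\bs F_0)\|\le C$.
\item[(2)] The vector $\bs\zeta_t=(\bs z_t',u_t,\bs e_t')'$ has mean zero, and the
eigenvalues of its covariance matrix lie in $[c,C]$. For some $\kappa>0$ and
$q=4+2\kappa$, its coordinates satisfy $\|\zeta_t^i\|_q\le C$, and its strong
mixing coefficients satisfy $\sum_{k\ge1}\alpha(k)^{1-2/q}\le C$.
\item[(3)] The four processes $\{\bs v_t\},\{\bs z_t\},\{\bs e_t\},\{u_t\}$ are
independent.
\end{itemize}

\noindent{\bf Assumption 2.}
\begin{itemize}
\item[(1)] $p=o(T^{1/2})$.
\item[(2)] $\|\gbar-\gtil\|\to0$ for some $\gtil$ with $\bs B'\gtil=\bs0$.
\item[(3)] $|G^0|\le C$, and
$\sigma_y^2=\lim T^{-1}\sum_t\{\bs\gamma(t)'\bs\Sigma\bs\gamma(t)+\E u_t^2\}$ is
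finite. There is $C_0>0$ such that $\CC_l-\CC_k>C_0$ for all $k\in G^0$ and
$l\notin G^0$, where $\tilde y_t=\gtil'\bs x_t$ and
\[
\CC_j=\sigma_y^{-2}\,\Cov(\tilde y_t,\bs x_{-j,t})\,
[\Cov(\bs x_{-j,t})]^{-1}\,\Cov(\bs x_{-j,t},\tilde y_t).
\]
\end{itemize}

\begin{remark}
We read the finiteness conditions of QZZZ as bounds uniform in $T$.
Assumption~1(1) records this for their factor innovations and for the initial
value, which they leave unspecified. Their condition $m_0pT^{-1/2}\to0$ gives
Assumption~2(1), which their Lemma~A.2 requires also when $m_0=0$.
Assumption~2(2) is theirs, written without their orthogonal change of
coordinates. The date $t$ is a free variable in Assumption~2(3), here as in QZZZ,
and we use the inequality only at $t=1$. Remark~\ref{date} treats its limiting
form as $t\to\infty$.
\end{remark}

The proof of Lemma~A.2 in QZZZ asserts that the sample covariance matrix of
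$\bs s_t$ is within $O_p(pT^{-1/2})$ of $\bs\Sigma$. We need only a weak
consequence of this, which does not involve the factors: for some $c>0$,
\begin{equation}\label{N}
P\{\lambda_{\min}(\bs S'\bs S)\ge cT\}\longrightarrow1 .
\end{equation}
The exponent $1-2/q=1-1/(2+\kappa)$ in Assumption~1(2) is the one suited to sums
of coordinates of $\bs\zeta_t$. For sums of products of two coordinates, the
corresponding condition is
\begin{equation}\label{mix}
\sum_{k\ge1}\alpha(k)^{1-2/(2+\kappa)}\le C .
\end{equation}

\begin{theorem}\label{main}
Let Assumptions 1 and 2 hold. Suppose that \eqref{mix} holds, or more generally
that \eqref{N} holds. Then, as $T\to\infty$,
\[
P\Big(\max_{k\in G^0}\widehat\CC_k<\min_{l\notin G^0}\widehat\CC_l\Big)
\longrightarrow1,
\qquad\text{and hence}\qquad P(G^0\subset\widehat G)\longrightarrow1 .
\]
\end{theorem}

\begin{remark}
QZZZ also assume a Gaussian approximation of order $\tau$ for the factors,
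independent components in the shocks that drive them, $r_F=o(T^{1/2-\tau})$,
$\Cov(\bs e_t)=\sigma_e^2\bs I$, $m_0=O(\log T)$ and $m_0p=o(T^{1/2})$. None of
these is needed. The coefficients may change at every date and need not be
uniformly bounded. Condition \eqref{mix} holds under geometric mixing. It also
follows from Assumption~1(2) if moments of order $2q$ are bounded, on replacing
$\kappa$ by $2+2\kappa$.
\end{remark}

\subsection{On the Mixing Condition}

The next result describes what happens when neither \eqref{N} nor \eqref{mix} is
assumed. It plays no part in the proof of Theorem~\ref{main}.

\begin{theorem}\label{sharp}
Fix $\kappa>0$ and let $\rho_\kappa=(1+\kappa)/(3+2\kappa)$.
\begin{itemize}
\item[(1)] If $p=o(T^{\rho_\kappa})$, then Assumptions 1 and 2 alone imply
\eqref{N}, and hence the conclusions of Theorem~\ref{main}.
\item[(2)] Let $\rho_\kappa<\rho<1/2$ and $d_T=o(T^\rho)$. There are models with
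$p=2[T^\rho]+2$ that satisfy Assumptions 1 and 2, and all the printed hypotheses
of Theorem~3.1 of QZZZ, for which $P(G^0\subset\widehat G)\to0$.
\end{itemize}
\end{theorem}

\begin{remark}
By part (2), some addition to the printed hypotheses is unavoidable, and
\eqref{N} asks for less than the original proof uses. The failure is unrelated to
unit roots or breaks. In the example, one combination of the stationary
predictors gets almost all its variance from episodes too rare to occur in the
sample.
\end{remark}

\section{CONCLUSION}

The sure screening property of SICS does not depend on the limit theory of
integrated processes. The factors span a subspace of dimension at most $r_F$ that
is independent of the stationary variables, so removing it costs little. The
breaks only add an error that is uncorrelated, on average over time, with the
predictors. Once the stationary variables have a nondegenerate Gram matrix, second
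moments and the triangle inequality give the result.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs of main results}

\subsection{The Proof of Theorem 3.1}

The hypotheses of Theorem~\ref{main} are in force in this subsection. Davydov's
inequality \citep[Corollary~A.2]{HH} states that
$|\Cov(\xi,\eta)|\le8\alpha^{1-2/\nu}\|\xi\|_\nu\|\eta\|_\nu$ for $\nu>2$,
whenever $\xi$ and $\eta$ are measurable with respect to two $\sigma$-fields with
strong mixing coefficient $\alpha$.

\begin{lemma}\label{var}
Let $\nu>2$ satisfy $\sum_k\alpha(k)^{1-2/\nu}\le C$. Let
$\bs\xi=(\xi_1,\dots,\xi_T)'$, where $\xi_t$ is a function of
$(\bs s_t,u_{t+1})$. Let the matrix $\bs N$, with rows
$\bs N_1',\dots,\bs N_T'$, be a function of $\{\bs v_t\}$. Then
\[
\E\|\bs N'(\bs\xi-\E\bs\xi)\|^2\le C\sum_{t=1}^T\|\xi_t\|_\nu^2\,\E\|\bs N_t\|^2 .
\]
\end{lemma}

\begin{proof}
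Set $\alpha(k)=1$ for $k\le0$. For constants $n_t$, Davydov's inequality and
$2|xy|\le x^2+y^2$ give
\[
\Var\Big(\sum_tn_t\xi_t\Big)
\le8\sum_{t,t'}\alpha(|t-t'|-1)^{1-2/\nu}\|n_t\xi_t\|_\nu\|n_{t'}\xi_{t'}\|_\nu
\le C\sum_tn_t^2\|\xi_t\|_\nu^2 .
\]
Condition on $\{\bs v_t\}$, which is independent of $\bs\xi$, and sum over the
columns of $\bs N$.
\end{proof}

Under \eqref{mix}, take $\nu=q/2$, $\bs N=\bs1$ and $\xi_t=s_{it}s_{jt}$. This
gives $\E\|\bs S'\bs S-T\bs\Sigma\|_F^2\le Cp^2T=o(T^2)$, so \eqref{mix} implies
\eqref{N}. From now on we use only \eqref{N}, and apply Lemma~\ref{var} with
$\nu=q$.

\begin{lemma}\label{design}
There is $c_1>0$ such that, with probability tending to one,
\[
\|\mu\bs1+\bs X\bs b\|\ge c_1\sqrt T\,\|\bs b\|
\qquad\text{for all }\mu\in\mathbb R,\ \bs b\in\mathbb R^p .
\]
\end{lemma}

\begin{proof}
Let $\bs H$ project on the span of $\bs1$ and the columns of $\bs F$. It is a
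function of $\{\bs v_t\}$, and $\|\bs H\|_F^2\le r_F+1$. Lemma~\ref{var}, applied
to each column of $\bs S$, gives $\E\|\bs H\bs S\|_F^2\le Cp(r_F+1)=o(T)$. Since
$\bs I-\bs H$ annihilates $\bs1$ and $\bs F$,
\[
\|\mu\bs1+\bs X\bs b\|\ge\|(\bs I-\bs H)\bs S\bs b\|
\ge\|\bs S\bs b\|-\|\bs H\bs S\|_F\|\bs b\| .
\]
Now use \eqref{N}.
\end{proof}

\begin{lemma}\label{noise}
$\|\bs\Pi\bs\eps\|=o_p(\sqrt T)$.
\end{lemma}

\begin{proof}
Let $a_t=\|\eps_t\|_q$. Since $|G^0|\le C$, we have
$a_t\le C(1+\|\bs\gamma(t)-\gbar\|)$. Since $\sigma_y^2<\infty$, we have
$\sum_t\|\bs\gamma(t)-\gbar\|^2\le\sum_t\|\bs\gamma(t)\|^2\le CT$. Together with
the definition of $\gbar$, this gives
\begin{equation}\label{orth}
\sum_ta_t^2\le CT,\qquad
\E\bs S'\bs\eps=\bs\Sigma\sum_t(\bs\gamma(t)-\gbar)=\bs0 .
\end{equation}
Put $h=[T^{1/4}]$, so that $p=o(h^2)$ and $ph^2=o(T)$. Let $\xi_t$ be
$\eps_t1_{\{|\eps_t|\le ha_t\}}$ minus its mean. Then $|\xi_t|\le2ha_t$,
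$\|\xi_t\|_q\le2a_t$, and
$\|\eps_t-\xi_t\|_2^2\le\E\eps_t^4/(ha_t)^2\le a_t^2/h^2$. By \eqref{orth} and the
Cauchy--Schwarz inequality,
\begin{equation}\label{trunc}
\E\|\bs\eps-\bs\xi\|^2=o(T),\qquad
\|\E\bs S'\bs\xi\|=\|\E\bs S'(\bs\xi-\bs\eps)\|
\le\|\bs\Sigma\|^{1/2}\sum_ta_t/h=o(T).
\end{equation}
It therefore suffices to bound $\bs\Pi\bs\xi$.

Cut $\{1,\dots,T\}$ into intervals with lengths between $h$ and $2h$. Let $\bs L$
be the projection that replaces each entry of a vector by its average over the
interval containing it. The rows of $\bs L$ have squared norm at most $1/h$. Row
$t$ of $(\bs I-\bs L)\bs F$ is an average of differences $\bs F_t-\bs F_{t'}$ with
$|t-t'|\le2h$, so its expected squared norm is at most
$4h^2\E\|\bs v_1\|^2\le Cph^2$. Apply Lemma~\ref{var} to $\bs\xi$, to the columns
of $\bs S$, and to the products $s_{jt}\xi_t$, for which
$\|s_{jt}\xi_t\|_q\le Cha_t$. We obtain
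\begin{align*}
\E\|\bs L\bs\xi\|^2&\le CT/h,&
\E\|\bs F'(\bs I-\bs L)\bs\xi\|^2&\le Cph^2T,\\
\E\|\bs L\bs S\|_F^2&\le CpT/h,&
\E\|\bs S'\bs\xi-\E\bs S'\bs\xi\|^2&\le Cph^2T .
\end{align*}
With \eqref{trunc} and the choice of $h$, these bounds give
\[
\|\bs X'(\bs I-\bs L)\bs\xi\|
\le\|\bs S'\bs\xi\|+\|\bs L\bs S\|_F\|\bs L\bs\xi\|
+\|\bs F'(\bs I-\bs L)\bs\xi\|=o_p(T).
\]
Write $\bs\Pi\bs\xi=\mu\bs1+\bs X\bs b$. As $\bs L\bs1=\bs1$, on the event of
Lemma~\ref{design} we have
\[
\|\bs\Pi\bs\xi\|^2=(\bs L\bs\xi)'\bs\Pi\bs\xi+\bs\xi'(\bs I-\bs L)\bs X\bs b
\le\Big(\|\bs L\bs\xi\|+\frac{\|\bs X'(\bs I-\bs L)\bs\xi\|}{c_1\sqrt T}\Big)
\|\bs\Pi\bs\xi\| .
\]
The factor in parentheses is $o_p(\sqrt T)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem 3.1]
Take $T$ so large that $|G^0|<d_T\le p$, and let $k\in G^0$ and $l\notin G^0$. By
the population least squares identity,
$\sigma_y^2\CC_j=\Var(\tilde y_t)-\min_{\bs b}\Var(\tilde y_t-\bs b'\bs x_{-j,t})$.
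Hence
\begin{equation}\label{signal}
\sigma_y^2(\CC_l-\CC_k)\le\min_{\bs b}\Var(\tilde y_t-\bs b'\bs x_{-k,t})
\le\tilde\gamma_k^2\,\Var(x_{kt}).
\end{equation}
The left side exceeds $\sigma_y^2C_0>0$, and $\Var(x_{k1})\le C$. By
Assumption~2(2), there is thus $c_2>0$ with
$\min_{k\in G^0}|\bar\gamma_k|\ge c_2$ for all large $T$.

By \eqref{stack}, $\bs\Pi\bs y=\bs X\gbar+\bs\Pi\bs\eps$. If $l\notin G^0$, then
$\bs X\gbar\in V_l$. If $k\in G^0$, then every vector in $\bs X\gbar-V_k$ has the
form $\mu\bs1+\bs X\bs b$ with $b_k=\bar\gamma_k$. On the event of
Lemma~\ref{design}, the triangle inequality therefore gives
\[
\max_{l\notin G^0}D_l\le\|\bs\Pi\bs\eps\|,\qquad
\min_{k\in G^0}D_k\ge c_1c_2\sqrt T-\|\bs\Pi\bs\eps\| .
\]
By Lemma~\ref{noise}, $\min_{k\in G^0}D_k>\max_{l\notin G^0}D_l$ with probability
tending to one. On these events all the $\widehat\CC_j$ are well defined, since
$\widehat{\bs\Omega}_x$ is positive definite by Lemma~\ref{design} and $D_k>0$
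rules out a constant $\bs y$. The first claim now follows from \eqref{geom}, and
the second from $d_T>|G^0|$.
\end{proof}

\begin{remark}\label{date}
In their proof, QZZZ rewrite $\CC_j$ using only the stationary combinations of
$\bs x_{-j,t}$, which amounts to letting $t\to\infty$. Suppose that the gap in
Assumption~2(3) is imposed only in this limit. Since \eqref{signal} holds for
every $t$, it still forces $\tilde\gamma_k\ne0$ for $k\in G^0$. The proof is
therefore unchanged if these limiting coefficients do not depend on $T$.

If they do depend on $T$, it suffices that $\|\bs B'\bs\iota_k\|^2\le1-c$ for
$k\in G^0$. Indeed, $\bs m=(\bs I-\bs B\bs B')\bs\iota_k/(1-\|\bs B'\bs\iota_k\|^2)$
has $m_k=1$, $\bs B'\bs m=\bs0$ and $\|\bs m\|\le C$, so the minimum in
\eqref{signal} is at most
$\tilde\gamma_k^2\,\bs m'\bs\Sigma\bs m\le C\tilde\gamma_k^2$ for every $t$.

With neither condition, the limiting gap does not imply sure screening. Take
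$p_z=0$, $p_w=n+1$, $r_F=n=[T^{1/4}]$, $\bs F_0=\bs0$ and independent standard
normal shocks. Let $\bs Q$ have columns
$\sqrt{1-\delta^2}\,\bs\iota_1+\delta\bs\iota_{n+1},\bs\iota_2,\dots,\bs\iota_n$,
and let $\bs\gamma(t)=-\delta\bs\iota_1+\sqrt{1-\delta^2}\,\bs\iota_{n+1}$. The
limiting gap is $1/2$ for every $\delta\in(0,1)$. As $\delta\downarrow0$ with $T$
fixed, however, $\widehat\CC_1,\dots,\widehat\CC_n$ tend to exchangeable and
almost surely distinct limits. So $P(1\in\widehat G)\le(d_T+1)/n$ for
$\delta=\delta_T$ small enough, although $1\in G^0$.
\end{remark}

\subsection{The Proof of Theorem 3.2}

Note that $1/\rho_\kappa=2+2/(q-2)=1+q/(q-2)$.

\begin{proof}[\bf Proof of Theorem 3.2 (1)]
Since $p=o(T^{\rho_\kappa})$, we can choose $K=K_T$ with $pK^{2-q}\to0$ and
$p^2K^2=o(T)$. Let $\check{\bs S}$ have entries
$\check s_{jt}=s_{jt}1_{\{|s_{jt}|\le K\}}$. Then
$\E\|\bs s_t-\check{\bs s}_t\|^2\le CpK^{2-q}\to0$ uniformly in $t$. It follows
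that $\|\bs S-\check{\bs S}\|_F=o_p(\sqrt T)$, and that
$\lambda_{\min}(\E\check{\bs S}'\check{\bs S})\ge cT$ for large $T$. As
$\|\check s_{it}\check s_{jt}\|_q\le CK$, Lemma~\ref{var}, whose proof uses
neither \eqref{N} nor \eqref{mix}, gives
\[
\E\|\check{\bs S}'\check{\bs S}-\E\check{\bs S}'\check{\bs S}\|_F^2
\le Cp^2K^2T=o(T^2).
\]
So \eqref{N} holds for $\check{\bs S}$, and hence for $\bs S$.
\end{proof}

\begin{proof}[\bf Proof of Theorem 3.2 (2)]
{\it The model.} Choose $\theta\in(0,1)$ with $\rho\{\theta+q/(q-2)\}>1$, and put
\[
n=[T^\rho],\qquad K=n^{1/(q-2)},\qquad \pi=K^{-q},\qquad \ell=[n^\theta].
\]
Then $nK^2\pi=1$, $\pi^{1-2/q}=1/n$ and $T\pi/\ell\to0$. Take the following
mutually independent i.i.d.\ sequences: $I_t\sim{\rm Bernoulli}(\pi/\ell)$;
$\bs g_t\sim N(\bs0,\bs I_n-\bs1\bs1'/n)$; and standard normal
$\eta_t,u_t,v_t,e_{1t},e_{2t},z_{n+1,t},\dots,z_{2n,t}$. Let
$J_t=\max(I_{t-\ell+1},\dots,I_t)$. For a number $\delta\in(0,1/T]$ chosen below,
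set
\[
z_{jt}=g_{jt}+(\delta+KJ_t)\eta_t\quad(1\le j\le n),\qquad
y_{t+1}=z_{1t}+u_{t+1}.
\]
Define $\bs w_t$ by \eqref{model} with $\bs Q=(1,1)'/\sqrt2$ and $F_0=0$. Thus
$p=2n+2$, $r_F=1$, $m_0=0$ and $G^0=\{1\}$.

{\it The hypotheses.} The factor is a Gaussian random walk, so it meets all the
conditions of QZZZ. The process $\bs\zeta_t$ is stationary white noise. Its
coordinates have bounded $q$th moments because $P(J_t=1)\le\pi=K^{-q}$. Since
$P(J_t=1)/\pi\to1$, we have $n\E(\delta+KJ_t)^2\to1$, and so
$\|\Cov(\bs\zeta_t)-\bs I\|\to0$. Consequently $\sigma_y^2=2$, and
$\CC_l-\CC_1\to1/2$ uniformly in $l\ne1$ and $t$.

For $k\ge\ell$ we have $\alpha(k)=0$. Outside an event of probability at most
$\pi$, the sequence $(\bs\zeta_t)_{t\ge1}$ is unchanged when all $I_t$ with
$t\le0$ are set to zero, and the modified sequence is independent of
$(\bs\zeta_t)_{t\le0}$. So $\alpha(k)\le2\pi$, and for $1\le k<\ell$ this gives
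$\alpha(k)^{1-2/q}\le2/n\le2k^{-1/\theta}$. The last bound is summable and does
not depend on $T$. All these statements are uniform in $\delta\in(0,1/T]$.

{\it Failure of screening.} The event $\mathcal E=\{J_1=\dots=J_T=0\}$ has
probability at least $1-(T+\ell)\pi/\ell\to1$. View each series as a vector in
$\mathbb R^T$, and let $U$ be the span of $\bs1,g_1,\dots,g_n,w_1,w_2$. Delete in
turn one of the $n+1$ vectors $\eta,z_{n+1},\dots,z_{2n}$, and let
$R_0,R_1,\dots,R_n$ be the distances from $(u_2,\dots,u_{T+1})'$ to the span of
$U$ and the remaining $n$ vectors. These distances are exchangeable and
independent of $\mathcal E$. For large $T$ they are almost surely distinct,
because the subspaces are distinct and $u$ is Gaussian and independent of them.

On $\mathcal E$ we have $z_1+\dots+z_n=n\delta\eta$, so $z_1,\dots,z_n$ span the
same space as $g_1,\dots,g_n,\eta$. Hence $\dist(\bs y,V_{n+i})=R_i$ for
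$1\le i\le n$. Now let $\delta\downarrow0$ with $T$ fixed. Then $z_j\to g_j$ for
$j\le n$, the vectors spanning $V_1$ have almost surely linearly independent
limits, and $g_1=-(g_2+\dots+g_n)$. Therefore $\dist(\bs y,V_1)\to R_0$. By
\eqref{geom},
\[
\limsup_{\delta\downarrow0}P(1\in\widehat G\mid\mathcal E)
\le P(R_0\text{ is among the $d_T$ largest of }R_0,\dots,R_n)=\frac{d_T}{n+1}.
\]
Choose $\delta=\delta_T$ so that $P(1\in\widehat G\mid\mathcal E)\le(d_T+1)/(n+1)$.
Then $P(G^0\subset\widehat G)\to0$.
\end{proof}

\end{document}
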